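# Parallel recall and replica symmetry breaking in finitely connected multitasking neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbian networks with diluted patterns can recall many patterns at once. We study them with $K\simeq\alpha N$ patterns, each having on average $c$ non-blank entries. For binary neurons, replica and cavity computations predicted a critical load $\alpha_c$ up to which the patterns are recalled without mutual interference. We prove that this threshold is exact at every temperature and connectivity, and that the transition is continuous. We also prove that the replica symmetric description fails at every load above $\alpha_c$: the Gibbs measure splits into infinitely many pure states, and the squared overlap does not self-average. For the Blume-Emery-Griffiths and Ghatak-Sherrington networks, we prove that no replica symmetric phase with non-zero overlap exists, and that there are infinitely many pure states at every temperature once the load is large. The main tool is a de Almeida-Thouless condition derived from an entropy inequality, without interpolation or convexity.

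## 1 Introduction

A Hopfield network normally retrieves one pattern at a time. If the patterns have blank entries, the neurons left free by one pattern can serve another, and recall becomes parallel [2]. Albanese, Alessandrelli, Barra and Cirillo [1] extended this picture to the multi-state Blume-Emery-Griffiths (BEG) and Ghatak-Sherrington (GS) networks at sub-linear load. They left two questions open. One is parallel recall at high load, which requires finite connectivity. The other is whether replica symmetry breaks, and whether a de Almeida-Thouless line [5] marks the onset.

For binary neurons there is a precise prediction. Agliari, Annibale, Barra, Coolen and Tantari [3], and then Sollich, Tantari, Annibale and Barra [4], found a phase in which each pattern behaves as if it were alone. They located its boundary by a local bifurcation analysis, and described the "cross-talk" phase beyond it by replica symmetric equations. A local analysis cannot exclude an earlier discontinuous transition. For interactions among many spins the local (Kesten-Stigum) threshold is sometimes the true one and sometimes not [12, 13].

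On the rigorous side, Guerra and Toninelli [8] determined the high temperature region of the Viana-Bray model, which has independent pair couplings. Under a convexity condition, the end of the paramagnetic phase of a random factor graph is given by a variational problem [9, 10]; see [11] for planted models without that condition. Variational formulas for the free energy are now available for the fully connected Hopfield model [14, 15] and for a class of diluted spin glasses [16, 17]. Instability of replica symmetry was predicted on the Bethe lattice by Thouless [6], and proved for the Sherrington-Kirkpatrick model by Toninelli [7] using interpolation. To our knowledge, neither the threshold of [3, 4] nor the nature of the phase beyond it has been established.

We answer both questions of [1] for binary neurons (Theorem 2). Independent parallel recall holds if and only if $\alpha\le\alpha_c$, and there are infinitely many pure states at every $\alpha>\alpha_c$. Thus the cross-talk line is also the de Almeida-Thouless line. For the BEG and GS networks we exclude replica symmetry with non-zero overlap everywhere, and prove replica symmetry breaking at large load (Theorem 1).

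The proof of symmetry breaking has two parts. First, a small fraction of the neurons can carry only a small amount of information on the patterns. This forces the cavity solution describing a pure network to be stable. Second, every cavity solution with non-zero local magnetizations is unstable, because the cavity map is odd and non-linear.

Section 2 introduces the networks, their pure states and their cavity solutions. Section 3 proves replica symmetry breaking, and Section 4 determines the threshold for binary neurons. Three elementary lemmas are proved in Appendix A.

## 2 Generalities

### 2.1 The networks at finite connectivity

Fix $S\in\{\frac12,1,\frac32,\dots\}$ and $\alpha,\beta,c>0$. Let $\Omega=\{-1+k/S:k=0,\dots,2S\}$, and let $K=K_N$ be any sequence with $K/N\to\alpha$.

**Definition 1 (Hamiltonian).** The entries $\xi_i^\mu$, $i\le N$, $\mu\le K$, are independent. Each is $0$ with probability $1-c/N$ and is otherwise uniform on $\Omega\setminus\{0\}$. Put $\mathcal N_1=\operatorname{Var}\xi_i^\mu$, $\eta_i^\mu=(\xi_i^\mu)^2-\mathcal N_1$ and $\mathcal N_2=\operatorname{Var}\eta_i^\mu$. For $\sigma\in\Omega^N$,
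$$
\mathcal H(\sigma)=-\frac1{2N\mathcal N_1}\sum_\mu\Big(\sum_i\xi_i^\mu\sigma_i\Big)^2-\frac1{2N\mathcal N_2}\sum_\mu\Big(\sum_i\eta_i^\mu\sigma_i^2\Big)^2 .
$$
We write $\omega$ for the Gibbs measure at inverse temperature $\beta$, and also for its product over replicas. The quenched pressure is $\mathcal A_N=N^{-1}\mathbb E\log\sum_\sigma e^{-\beta\mathcal H(\sigma)}$. The overlaps are
$$
q=\frac1N\sum_i\sigma_i^{(1)}\sigma_i^{(2)},\qquad \tilde q=\frac1N\sum_i\big(\sigma_i^{(1)}\sigma_i^{(2)}\big)^2 .
$$

This is the GS network of [1] with $a=c/N$, and $S=1$ is the BEG network. For $S=\frac12$ the second sum in $\mathcal H$ does not depend on $\sigma$. We then discard it and obtain the network of [3, 4].

With $Q(\sigma)=N^{-1}\sum_i\sigma_i^2$, the Boltzmann weight is $\prod_\mu W(\xi^\mu,\sigma;Q(\sigma))$, where
$$
W(\xi,\sigma;Q)=\exp\Big\{\frac b2\Big(\sum_i\xi_i\sigma_i\Big)^2+\frac{b'}2\Big(\sum_i\xi_i^2\sigma_i^2-c'Q\Big)^2\Big\}. \tag{2.1}
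$$
Here $c'=N\mathcal N_1$ and $b=\beta/c'$ do not depend on $N$. The coefficient $b'=\beta/(N\mathcal N_2)$ has a positive limit, which replaces it in all limiting objects. The *size* of a pattern is its number of non-blank entries. Distances refer to the hypergraph formed by the supports of the patterns.

**Definition 2 (Isolated pattern and critical load).** Let $S=\frac12$, so that $b=\beta/c$. Put $z_k=2^{-k}\sum_{s\in\{\pm1\}^k}e^{b(s_1+\dots+s_k)^2/2}$. The Curie-Weiss measure $\mathrm{CW}_k$ has density $\psi(s)=e^{b(s_1+\dots+s_k)^2/2}/z_k$ with respect to the uniform measure. Set
$$
\theta_k=\mathrm{CW}_k(s_1s_2),\qquad \frac1{\alpha_c}=c^2\sum_{k\ge0}e^{-c}\frac{c^k}{k!}\,\theta_{k+2}^2 . \tag{2.2}
$$

Equation (2.2) is the prediction of [4, Eq. (12)] for Poisson sizes.

### 2.2 Pure states

For a probability measure $\omega$ on $\Omega^N$, let $\nu_i(\omega)$ be its marginal at site $i$. Put $d(\omega,\omega')^2=N^{-1}\sum_i\|\nu_i(\omega)-\nu_i(\omega')\|^2$. Norms and scalar products of vectors and matrices are Euclidean.

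**Definition 3 (Number of pure states).** The *impurity* of $\omega$ is
$$
\iota(\omega)=\frac1{N^2}\sum_{i,j}\sum_{s,s'\in\Omega}\operatorname{Cov}_\omega\big(\mathbf 1_{\sigma_i=s},\mathbf 1_{\sigma_j=s'}\big)^2 .
$$
Let $\iota_n(\omega)$ be the minimum of $\max_\gamma\iota(\omega_\gamma)$ over all convex decompositions $\omega=\sum_{\gamma=1}^nw_\gamma\omega_\gamma$. The network has *infinitely many pure states* if $\mathbb P(\iota_n(\omega)\le\zeta_N)\to0$ for every $n$ and every sequence $\zeta_N\to0$.

Since $\mathcal H$ is even, replica symmetry must allow two opposite states. We therefore take it to mean $\iota_2(\omega)\to0$. The first lemma relates this to the self-averaging assumption used in [1].

**Lemma 1.** *Let $S\le1$. If a sequence of measures is invariant under $\sigma\mapsto-\sigma$ and satisfies $\operatorname{Var}_\omega(q^2)+\operatorname{Var}_\omega(\tilde q)\to0$, then $\iota_2(\omega)\to0$.*

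The next facts are standard in the theory of random factor graphs [18, 19].

**Lemma 2.**

1. *If $d\omega'/d\omega\le C$, then $\iota(\omega')\le C^2\iota(\omega)$ and $d(\omega,\omega')^2\le C\iota(\omega)^{1/2}$.*
2. *Take $\ell$ independent uniform sites. The expected total variation distance between the joint law of their spins and the product of their marginals is at most $C_\ell\,\iota(\omega)^{1/4}$.*
3. *If $\omega=\sum_\gamma w_\gamma\omega_\gamma$, then $\iota(\omega)^{1/2}\le\sum_\gamma w_\gamma\iota(\omega_\gamma)^{1/2}+\sum_{\gamma,\gamma'}w_\gamma w_{\gamma'}d(\omega_\gamma,\omega_{\gamma'})^2$.*

A few random fields select one state from a finite mixture. Let
$$\omega^{[t]}(\sigma)\propto\omega(\sigma)\exp\sum_{l\le t}\tau_l(\sigma_{i_l}),$$
where the sites $i_l$ and the functions $\tau_l\in\{\pm1\}^\Omega$ are uniform and independent of everything else.

**Lemma 3.** *Given $n$ and $\zeta_N\to0$, there are $t_N=o(N)$ and $\zeta_N'\to0$ with the following property. If $\omega=\sum_{\gamma\le n}w_\gamma\omega_\gamma$ and all $\iota(\omega_\gamma)\le\zeta_N$, then with probability at least $1-\zeta_N'$,*
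$$\iota(\omega^{[t_N]})\le\zeta_N'\qquad\text{and}\qquad\min_\gamma d(\omega^{[t_N]},\omega_\gamma)\le\zeta_N'.$$

### 2.3 Cavity solutions and their stability

For $v\in\mathbb R^\Omega$, its *flip* is $\bar v(s)=v(-s)$. For $v\ge0$ we write $|v|=\sum_sv(s)$. Products of vectors are taken entrywise.

Let $T_r$ be the following random tree with root $o$. Each vertex at depth less than $r$ receives $\mathrm{Poisson}(\alpha c)$ patterns. Each of these contains $\mathrm{Poisson}(c)$ new vertices, one level deeper. The entries are independent and uniform on $\Omega\cap(0,1]$. For $j\ne o$, let $k(j)$ be the size of the pattern joining $j$ to its parent.

**Definition 4 (Cavity solution).** A *background* $\mathfrak b=(\pi,\nu_0,\bar Q)$ consists of a flip-invariant law $\pi$ on probability vectors on $\Omega$, a positive probability vector $\nu_0=\bar\nu_0$, and a number $\bar Q\in[0,1]$. Attach independent $\nu_j\sim\pi$ to the vertices at depth $r$. The *tree measure* is
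$$
\omega_T(\sigma)\propto\prod_{\operatorname{depth}v<r}\nu_0(\sigma_v)\prod_{\operatorname{depth}j=r}\nu_j(\sigma_j)\prod_{\text{patterns }a}W(\xi^a,\sigma;\bar Q).
$$
The background is a *cavity solution* if the root marginal of $T_1$ has law $\pi$ and $\bar Q=\int\sum_ss^2\nu(s)\,\pi(d\nu)$. It is *polarized* if $\pi(\nu\ne\bar\nu)>0$.

For a cavity solution, summing out the lower levels of $T_{r+n}$ gives a copy of $T_r$, in which $\nu_j$ is the root marginal of the subtree of $j$. For $r\ge1$ the root marginal has the form
$$
\nu\propto\nu_0\prod_{a\ni o}u_a,\qquad \frac{\max u_a}{\min u_a}\le e^{C\,\operatorname{size}(a)} . \tag{2.3}
$$
The messages $u_a$ are i.i.d. with a flip-invariant law. Sizes have all exponential moments, so $1/\min\nu$ has all moments.

Fix a vertex $j$ at depth $r$. The root marginal is proportional to $M_j\nu_j$, where the non-negative matrix $M_j$ does not depend on $\nu_j$. We normalize $M_j$ so that its largest column sum is $1$. The column sums form the message sent to $j$ by its parent pattern. Hence, for every probability vector $v$,
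$$
\max\{\min v,\;e^{-Ck(j)}\}\le|M_jv|\le1 . \tag{2.4}
$$

Write $x\wedge v=xv^{\mathsf T}-vx^{\mathsf T}$, and let $\mathbb A$ be the span of all $x\wedge\nu$ with $x\in\mathbb R^\Omega$ and $\nu\in\operatorname{supp}\pi$. By the fixed point property, $M_j$ almost surely preserves the span of $\operatorname{supp}\pi$. Therefore $\hat M_j(x\wedge v)=M_jx\wedge M_jv$ defines an operator on $\mathbb A$, whose norm is bounded by a constant.

**Definition 5 (Stability).** For a symmetric operator $X$ on $\mathbb A$, put
$$
\mathcal L_r(X)=\mathbb E\sum_{\operatorname{depth}j=r}\hat M_jX\hat M_j^{*}.
$$
A cavity solution is *unstable* if some $\mathcal L_r$ has spectral radius greater than $1$. Otherwise it is *stable*.

Each $\mathcal L_r$ preserves the positive semidefinite order, which we denote by $\preceq$.

## 3 Replica symmetry breaking in the high load regime

**Theorem 1.** *Let $S$, $\beta$ and $c$ be arbitrary.*

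1. *There is no replica symmetric phase with non-zero overlap. For every $\alpha>0$, $\zeta>0$ and $\zeta_N\to0$,*
$$\mathbb P\big(\iota_2(\omega)\le\zeta_N,\ \omega(q^2)\ge\zeta\big)\to0 .$$
2. *There is $\alpha_0(S,\beta,c)<\infty$ such that the network has infinitely many pure states for every $\alpha>\alpha_0$. For $S=\frac12$ one can take $\alpha_0=\alpha_c$.*

### 3.1 The de Almeida-Thouless condition

Let $t_N=o(N)$, and let $\tilde\omega=\omega^{[t_N]}$ be the perturbed Gibbs measure. Call a site *idle* if it belongs to no pattern and is not perturbed. Idle sites have density $e^{-\alpha c}+o(1)$ in probability, and they share a flip-invariant marginal $\nu_{0,N}$. Let $\pi_N$ be the empirical law of the marginals of $\tilde\omega$ and their flips. Put $\mathfrak b_N=(\pi_N,\nu_{0,N},\tilde\omega(Q))$.

**Proposition 1.** *Suppose that $\zeta_N\to0$ and that $\mathbb P(\iota(\tilde\omega)\le\zeta_N)$ stays bounded away from zero along a subsequence. Along a further subsequence there are events $\mathcal P_N\supseteq\{\iota(\tilde\omega)\le\zeta_N\}$, conditionally on which $\mathfrak b_N$ converges in law. The limit $\mathfrak b$ is almost surely a stable cavity solution, and*
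$$\min\nu_0\ge e^{-C_0\sqrt\alpha}/|\Omega|,\qquad C_0=C_0(S,\beta,c). \tag{3.1}$$

The proof needs two lemmas. The first is a cavity argument in the spirit of [19]. The *ball* of radius $r$ around a site consists of the patterns that contain a site at distance less than $r$ from it, together with their sites.

**Lemma 4.** *Under the hypothesis of Proposition 1, the subsequence and the events $\mathcal P_N$ can be chosen so that the following holds for all $\ell,r\ge1$. Take $\ell$ independent uniform roots and condition on $\mathcal P_N$. Then $\mathfrak b_N$, the balls of radius $r$, and the marginal of $\tilde\omega$ on their union converge jointly in law, up to sign changes of patterns and of non-root spins. The limit consists of a random cavity solution $\mathfrak b$ satisfying (3.1), $\ell$ independent copies of $T_r$, and the product of their tree measures.*

*Moreover, deleting boundedly many patterns of bounded size changes $\mathbf 1_{\mathcal P_N}$, and $\mathfrak b_N$ on $\mathcal P_N$, by $o(1)$ in probability.*

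*Proof.* Pass to a subsequence on which $\iota(\tilde\omega)$ converges in law. Enlarge $\zeta_N\to0$ so that $\mathbb P(\iota\le\zeta_N)$ tends to the mass of the limit law at $0$. Then $\mathbb P(\zeta_N<\iota\le\zeta_N^{1/4})\to0$. Put $\mathcal P_N=\{\iota\le\zeta_N^{1/2}\}$. A bounded deletion changes the measure by a density bounded above and below, so Lemma 2(1) gives the last assertion.

By compactness we may assume that $\mathfrak b_N$ converges in law given $\mathcal P_N$. Changing an idle spin changes $\beta\mathcal H$ by at most $CN^{-1}\sum_i|\sum_\mu\eta_i^\mu|+o(1)$. By the law of large numbers this is at most $C_0\sqrt\alpha$ with high probability, which gives (3.1).

The usual exploration shows that the balls are asymptotically disjoint independent copies of $T_r$, with uniform signs on the entries and no perturbed site. The same statement for $2\ell$ roots shows that the empirical law of these signed shapes concentrates. Hence the shapes are asymptotically independent of the network as a whole.

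Now condition on the balls, with a fixed shape and no perturbed interior site. Delete their patterns, and call the resulting measure $\omega'$. We may compute $\mathcal P_N$ and $\mathfrak b_N$ from $\omega'$. The conditional law of the remaining network is invariant under permutations of the non-interior sites, so the depth-$r$ sites may be regarded as uniformly chosen. The interior sites are now idle. As $\omega'$ is invariant under permutations of idle sites, they may be regarded as uniformly chosen idle sites.

By Lemma 2(2), on $\mathcal P_N$ all these spins are asymptotically independent under $\omega'$. The interior ones have marginal $\nu_{0,N}+o(1)$. The others have marginals sampled independently from the empirical law. Also $\operatorname{Var}_{\omega'}Q\le C\iota(\omega')^{1/2}\to0$. Restoring the factors (2.1) therefore gives the product of the tree measures with signed entries. Making the entries positive flips the depth-$r$ spins by independent uniform signs, which turns the empirical law into $\pi_N$.

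Finally take $\ell=r=1$. Given $\mathfrak b_N$, the randomly flipped marginal at a uniform root has law $\pi_N$. In the limit, the root marginal of $T_1$ thus has law $\pi$ given $\mathfrak b$. The identity for $\bar Q$ already holds at finite $N$. $\square$

The second lemma says that an unstable solution can be detected from arbitrarily sparse observations. Its proof adapts the linear estimators of tree reconstruction [20].

On $T_r$, independently *hide* each pattern with probability $\delta$ and *mark* each vertex with probability $\varepsilon$. Let $Y$ consist of the spins of the marked vertices that are joined to $o$ by unhidden patterns. Let $\nu$ be the law of $\sigma_o$ under $\omega_T$, and $y$ its conditional law given $Y$. Define the operators
$$
x=\omega_T\big((y\wedge\nu)\otimes(y\wedge\nu)\big),\qquad X_r=\mathbb E\,x
$$
on $\mathbb A$. For $A\in\mathbb A$, the function $\varphi_A(s)=\langle A,e_s\wedge\nu\rangle$ has mean zero under $\nu$, and $\langle A,xA\rangle$ is the variance of $\omega_T(\varphi_A(\sigma_o)\mid Y)$. Hence $X_r$ increases with $r$ to a limit $X_\infty$, and it decreases with $\delta$.

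**Lemma 5.** *If the cavity solution is unstable, there is $\delta>0$ such that $\operatorname{tr}X_\infty>\delta$ for every $\varepsilon\in(0,1)$.*

*Proof.* Choose $r$ such that $\mathcal L_r$ has spectral radius $\lambda>1$. The Perron-Frobenius theorem for cones gives $P\succeq0$, $P\ne0$, with $\mathbb E\sum_j\hat M_j^*P\hat M_j=\lambda P$. Each summand almost surely vanishes on $\ker P$ and has bounded norm. Therefore
$$\hat M_j^*P\hat M_j\preceq CP . \tag{3.2}$$
In this proof, constants do not depend on $\varepsilon$, $\delta$ or $n$.

Work on $T_{r+n}$. For $j$ at depth $r$, let $\nu_j,Y_j,y_j,x_j$ refer to its subtree taken alone. Let $J$ be the set of such $j$ that are joined to $o$ by unhidden patterns. For $j\in J$ put
$$
Z_j=\omega_T(\varphi_A(\sigma_o)\mid Y_j)=\frac{\langle A,\hat M_j(y_j\wedge\nu_j)\rangle}{|M_jy_j|\,|M_j\nu_j|}.
$$
The law of $Y_j$ in the whole tree has density $|M_jy_j|/|M_j\nu_j|$ with respect to its law in the subtree. By (2.4),
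$$
\langle A,\hat M_jx_j\hat M_j^*A\rangle\le\operatorname{Var}Z_j\le e^{Ck(j)}\langle A,\hat M_jx_j\hat M_j^*A\rangle . \tag{3.3}
$$

Let $\rho_j$ be the maximal correlation of $\sigma_j$ and $Y_j$ in the whole tree. Its square is at most their $\chi^2$-information $\omega_T\big(\sum_s(y'(s)-\nu'(s))^2/\nu'(s)\big)$. Here $y'$ and $\nu'$ are $y_j$ and $\nu_j$ reweighted by the column sums of $M_j$. Since $y'-\nu'=(y'\wedge\nu')\mathbf 1$, (2.4) gives
$$
\rho_j^2\le e^{Ck(j)}g_j,\qquad g_j=\frac{\operatorname{tr}x_j}{\min\nu_j}.
$$
By Cauchy-Schwarz, $\mathbb Eg_j\le C(\operatorname{tr}X_n)^{1/2}$.

For $j\neq l$, the sequence $Y_j,\sigma_j,\sigma_l,Y_l$ is a Markov chain. Hence
$$|\operatorname{Cov}(Z_j,Z_l)|\le\rho_j\rho_l(\operatorname{Var}Z_j\operatorname{Var}Z_l)^{1/2}\le\tfrac12(\rho_l^2\operatorname{Var}Z_j+\rho_j^2\operatorname{Var}Z_l).$$
The sum $Z=\sum_{j\in J}Z_j$ is a function of $Y$, so
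$$
\langle A,xA\rangle\ge2\operatorname{Cov}(\varphi_A(\sigma_o),Z)-\operatorname{Var}Z\ge\sum_{j\in J}\operatorname{Var}Z_j-\sum_{j\ne l\in J}\rho_l^2\operatorname{Var}Z_j .
$$

Write $P$ as a finite sum of terms $A\otimes A$ and add the corresponding inequalities. Use (3.3) in both sums and (3.2) in the second. The subtrees are independent, so taking expectations gives
$$
\operatorname{tr}(PX_{r+n})\ge\Big[(1-\delta)^r\lambda-C(\operatorname{tr}X_n)^{1/2}\Big]\operatorname{tr}(PX_n).
$$
The operator $X_0=\varepsilon\,\mathbb E\sum_s\nu(s)(e_s\wedge\nu)^{\otimes2}$ is positive definite on $\mathbb A$, so $\operatorname{tr}(PX_\infty)>0$. Letting $n\to\infty$ gives $C(\operatorname{tr}X_\infty)^{1/2}\ge(1-\delta)^r\lambda-1$. Any sufficiently small $\delta$ works. $\square$

The next argument uses many replicas to make one-replica errors negligible, as in Subag's work [21]. It is related to the entropy inequalities for processes on random graphs [22].

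*Proof of Proposition 1.* Only stability remains. Suppose that $\mathfrak b$ is unstable with positive probability. By Lemma 5 and monotonicity, there is a deterministic $\delta\in(0,1)$ with the following property: for every $\varepsilon$ there is $r\ge1$ such that $\operatorname{tr}X_r>\delta$ with probability at least $\delta$ over $\mathfrak b$. Fix such $\varepsilon$ and $r$.

*Step 1: upper bound on the information.* Hide the patterns $1,\dots,\lfloor\delta K\rfloor$, and mark each site with probability $\varepsilon$. Let $\mathcal K$ consist of the unhidden patterns, the marks and the perturbation. Draw $n$ replicas from $\tilde\omega$. Let $\mathcal D$ consist of their marked spins and the bit $\mathbf 1_{\mathcal P_N}$. The hidden patterns are independent given $\mathcal K$ and play symmetric roles, so
$$
\lfloor\delta K\rfloor\,I(\xi^1;\mathcal D\mid\mathcal K)\le I(\xi^1,\dots,\xi^{\lfloor\delta K\rfloor};\mathcal D\mid\mathcal K)\le(n\varepsilon N+1)\log2 . \tag{3.4}
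$$
Moreover $I(\xi^1;\mathcal D\mid\mathcal K)=\mathrm{KL}(\mathbb P\,\|\,\mathbb P')$. Here $\mathbb P$ is the law of $(\xi^1,\mathcal D,\mathcal K)$, and $\mathbb P'$ is obtained by replacing the first coordinate with an independent copy.

*Step 2: a hidden pattern creates dependence.* Let $B(i)$ be the set of marked sites within distance $r$ of $i$ along unhidden patterns. Put
$$\Delta(i,j)=\max|\operatorname{Cov}_{\tilde\omega}(\mathbf 1_E,\mathbf 1_{E'})|,$$
where $E$ depends on the spins in $B(i)$ and $E'$ on those in $B(j)$. Call $\xi^1$ a *link* $\{i,j\}$ if its only non-blank entries are $\xi^1_i=\xi^1_j=1$. The probability of a link has a positive limit.

The two sites of a link are uniform roots for the network without $\xi^1$, to which Lemma 4 applies. In the limit their observations come from two independent trees, with patterns hidden at rate $\delta$. Restoring the link multiplies the measure by the matrix
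$$W(s,s')=h(s)h(s')\,e^{bss'}e^{b's^2s'^2},\qquad h>0 .$$
The kernel $e^{bss'}$ is positive definite. By the Schur product theorem so is $W$, uniformly in $\bar Q\in[0,1]$.

In the first tree, choose $s$ maximizing the variance of $y(s)$. Put $E=\{y(s)>\nu(s)\}$, $p=\omega_T(\sigma_o=\cdot\,,E)$ and $D=p\wedge\nu$. Then
$$(D\mathbf 1)(s)=\omega_T\big((y(s)-\nu(s))_+\big)\ge\tfrac12\operatorname{Var}y(s),$$
so $\|D\|\ge C^{-1}\operatorname{tr}x$. Define $E',D',\nu'$ in the same way in the second tree. Once the link is restored,
$$
\operatorname{Cov}(\mathbf 1_E,\mathbf 1_{E'})=\frac{\langle D,WD'W\rangle}{2\langle\nu,W\nu'\rangle^2}.
$$
Given $\mathfrak b$, the matrices $D$ and $D'$ are i.i.d. With $G=\mathbb E\,D\otimes D$ and $\hat WD=WDW$,
$$
\mathbb E\langle D,WD'W\rangle^2=\operatorname{tr}(G\hat WG\hat W)\ge C^{-1}(\operatorname{tr}G)^2\ge C^{-1}(\operatorname{tr}X_r)^4 .
$$
Covariances of events are bounded. Hence there is $\kappa>0$, **independent of $\varepsilon$ and $r$**, such that
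$$
\liminf_N\mathbb P\big(\mathcal P_N,\ \xi^1\text{ is a link }\{i,j\},\ \Delta(i,j)\ge\kappa\big)\ge3\kappa . \tag{3.5}
$$
For two independent uniform sites, on the other hand, Lemma 4 gives $\Delta(i,j)\to0$ in probability on $\mathcal P_N$.

*Step 3: lower bound on the information.* Let $\Delta_n$ be defined like $\Delta$, but with the empirical measure of the $n$ replicas. If $|B(i)|,|B(j)|\le L$, Hoeffding's inequality bounds the probability of $|\Delta_n-\Delta|>\kappa/4$ by $C_Le^{-n\kappa^2/72}$. Consider the event
$$
\mathcal E=\mathcal P_N\cap\big\{\xi^1\text{ is a link }\{i,j\},\ |B(i)|,|B(j)|\le L,\ \Delta_n(i,j)\ge\kappa/2\big\},
$$
which depends only on $(\xi^1,\mathcal D,\mathcal K)$. Choose $L$ large and then $n$ large. Step 2 gives
$$\liminf_N\mathbb P(\mathcal E)\ge\kappa,\qquad\limsup_N\mathbb P'(\mathcal E)\le C_Le^{-n\kappa^2/72}.$$
Now insert $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(\mathcal E)\log(1/\mathbb P'(\mathcal E))-\log2$ into (3.4). Divide by $nN$, and let $N\to\infty$ and then $n\to\infty$. We obtain
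$$\alpha\delta\kappa^3/72\le\varepsilon\log2 .$$
This is false for small $\varepsilon$. $\square$

### 3.2 Instability of the cavity solutions

**Proposition 2.** *Every polarized cavity solution is unstable.*

*Proof. Step 1: a uniform amount of non-linearity.* Let $\mathbb B\ne\{0\}$ be the span of the matrices $\nu\wedge\bar\nu$ with $\nu\in\operatorname{supp}\pi$. For a unit vector $A\in\mathbb B$ and a probability vector $w$, put
$$
F(\nu)=\frac{\langle A,\nu\wedge\bar\nu\rangle}{\langle w,\nu\rangle\langle w,\bar\nu\rangle}.
$$
This function is homogeneous of degree zero and odd under the flip. It is bounded by $C/(\min\nu)^2$, so it depends continuously on $(A,w)$ in $L^2(\pi)$. It is never the zero element of $L^2(\pi)$.

In (2.3) replace $u_a$ by $u_a^{\epsilon_a}$, where $u^+=u$, $u^-=\bar u$ and the $\epsilon_a$ are independent uniform signs. This does not change the law of $\nu$. Expand $F(\nu)=\sum_I\hat F(I)\prod_{a\in I}\epsilon_a$; only sets $I$ of odd cardinality occur. We claim that there is $\kappa>0$ such that, for all $(A,w)$,
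$$
\mathbb E\sum_{|I|\ge3}\hat F(I)^2\ge\kappa\,\mathbb EF^2 . \tag{3.6}
$$

By compactness it suffices to show that the left side is positive. Suppose it vanishes. By continuity, $F(\nu_0\prod_au_a^{\epsilon_a})$ is then linear in $\epsilon$ for every finite list of positive vectors $u_a$ in the support of the message law. Choose such a list whose product $v$ satisfies $F(\nu_0v)\ne0$, and repeat the list $n$ times. Linearity and symmetry give a number $\gamma_n$ with
$$
F(\nu_0v^m\bar v^{\,n-m})=\gamma_n(2m-n),\qquad m=0,\dots,n .
$$

As functions of $m$, the numerator and the positive denominator of the left side are combinations of the same real exponentials, at most $|\Omega|^2$ in number. A function $\sum_{l\le L}(a_l+a_l'm)e^{\lambda_lm}$ with distinct $\lambda_l$ has at most $2L-1$ real zeros, unless all its coefficients vanish. Clearing the denominator therefore gives $\gamma_n=0$ for $n\ge2|\Omega|^2$.

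Thus $F(\nu_0v^n)=0$ for all large $n$. The numerator of $F(\nu_0v^n)$ is a finite sum of real exponentials in $n$, so it also vanishes at $n=1$. This contradiction proves (3.6).

*Step 2: exponential growth.* Let $f=\nu(s_0)$, where $\nu$ is the root marginal of $T_r$. Let $\partial_jf$ be half the change of $f$ when $\nu_j$ is flipped, and put
$$V_r=\mathbb E\sum_{\operatorname{depth}j=r}(\partial_jf)^2 .$$
Since the solution is polarized, we can choose $s_0$ with $V_0>0$.

Work on $T_{r+1}$, fix $j$ at depth $r$, and condition on everything outside the subtree of $j$. Then $f=(M_j\nu_j)(s_0)/|M_j\nu_j|$ is a ratio of linear functions of $\nu_j$. Its odd part $\partial_jf$ is therefore a multiple of a function $F$ from Step 1.

Let $l$ run over the children of $j$, and $a$ over the patterns below $j$. Let $\partial_a$ correspond to flipping the vectors of all children in $a$, which flips $u_a$. Then
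$$
\mathbb E\sum_l(\partial_lf)^2\ge\mathbb E\sum_a(\partial_af)^2\ge(1+2\kappa)\,\mathbb E(\partial_jf)^2 .
$$
For the first inequality, expand $f$ in independent flips of the children. A set $I$ is counted $|I|$ times on the left, and on the right once for each $a$ with $|I\cap a|$ odd. For the second, expand $f$ in the signs $\epsilon_a$. The middle term is $\mathbb E\sum_I|I|\hat f(I)^2$; keep the odd sets and apply (3.6).

Summing over $j$ gives $V_{r+1}\ge(1+2\kappa)V_r$. By (2.4), $|\partial_jf|\le C\|\hat M_j(\nu_j\wedge\bar\nu_j)\|/(\min\nu_j)^2$. Since $M_j$ is independent of $\nu_j$,
$$
\operatorname{tr}\mathcal L_r(\mathrm{Id})\ge C^{-1}(1+2\kappa)^r . \tag{3.7}
$$

*Step 3: from growth to the spectral radius.* A product of normalized matrices has column sums at most $1$. By independence along a path, $\mathcal L_1\mathcal L_m(X)\preceq\mathcal L_{1+m}(X)$ for $X\succeq0$.

For a bound in the other direction, cut a path of length $r+1+m$ at depths $r$ and $r+1$. Its matrix is proportional to a product $MM'M''$ of normalized matrices. Let $\Sigma$ be the total size of the patterns directly below the vertex at depth $r$. All entries of $M'$ are at least $e^{-C\Sigma}$, so some column sum of the product is at least $e^{-C\Sigma}$. Therefore
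$$
\mathcal L_{r+1+m}(X)\preceq\mathcal L_r\mathcal L_1^+\mathcal L_m(X),\qquad \mathcal L_1^+(X)=\mathbb E\,e^{4C\Sigma}\sum_{\operatorname{depth}j=1}\hat M_jX\hat M_j^* .
$$

Consider the quadratic forms $\phi\mapsto\mathbb E\,e^{4C\Sigma}\sum_j\phi(\hat M_j)^2$ and $\phi\mapsto\mathbb E\sum_j\phi(\hat M_j)^2$ on the finite-dimensional space of linear functionals $\phi$. They are finite and have the same kernel, so they are comparable. Taking $\phi(\hat M)=\langle A,\hat MA'\rangle$ shows that $\mathcal L_1^+(X)\preceq C\mathcal L_1(X)$ for all $X\succeq0$.

It follows that $\mathcal L_{r+r'}(X)\preceq C\mathcal L_r\mathcal L_{r'}(X)$, with $C$ independent of $r,r'\ge1$. Hence $\mathcal L_{nr}(\mathrm{Id})\preceq C^n\mathcal L_r^n(\mathrm{Id})$. By (3.7), the spectral radius of $\mathcal L_r$ is at least $(1+2\kappa)^r/C$, which exceeds $1$ for large $r$. $\square$

**Proposition 3.** *There is $\alpha_0(S,\beta,c)<\infty$ such that, for $\alpha>\alpha_0$, every unpolarized cavity solution satisfying (3.1) is unstable. For $S=\frac12$ one can take $\alpha_0=\alpha_c$.*

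*Proof.* For $S=\frac12$ all $\nu_j$ are uniform and $\mathbb A$ is one-dimensional. At depth one, $\hat M_j=\det M_j=\theta_{k(j)}$. Thus $\mathcal L_1$ is multiplication by
$$\mathbb E\sum_{\operatorname{depth}j=1}\theta_{k(j)}^2=\alpha/\alpha_c . \tag{3.8}$$

Now let $S$ be general, with constants depending only on $S,\beta,c$. In $\mathcal L_1$ keep only the children attached by patterns of size two; their mean number is $\alpha ce^{-c}$. For such a child, $M(s,s')\propto\nu'(s)W(s,s')$, where $\nu'$ is the root marginal without that pattern. By the Poisson (Mecke) formula, $\nu'$ has law $\pi$.

We have $1\le W\le C$, and $W(s,s')-W(s,-s')\ge ss'/C$ for $s,s'>0$. Let $x$ be odd and non-negative on $s>0$, and let $v$ be even and non-negative. Then $Mx$ and $Mv$ have the same properties. The linear functional $\phi(A)=\sum_{s,s'}sA(s,s')$ satisfies $\phi(x\wedge v)=|v|\sum_ssx(s)$, and so
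$$
\phi(Mx\wedge Mv)\ge C^{-1}\Big(\sum_ss^2\nu'(s)\Big)\,\phi(x\wedge v).
$$
Square, average and iterate, starting from $x(s)=s$ and $v\in\operatorname{supp}\pi$. By Jensen's inequality, the spectral radius of $\mathcal L_1$ is at least $\alpha\bar Q^2/C$.

It remains to bound $\bar Q$ from below for large $\alpha$. If $0\notin\Omega$, then $\bar Q\ge1/(4S^2)$. If $0\in\Omega$, suppose that $\bar Q\le b/(4b'c')$. The incoming vectors are even, so (2.1) gives $u_a(s)/u_a(0)\ge e^{b/(4S^4)}$ for $s\ne0$. For large $\alpha$ the root has at least $\alpha c/2$ patterns with probability at least $\frac12$. In that case (3.1) gives $\nu(0)\le\frac12$, so again $\bar Q\ge1/(4S^2)$. In all cases $\bar Q\ge\min\{b/(4b'c'),1/(4S^2)\}$. $\square$

### 3.3 Proof of Theorem 1

For part 2, suppose that $\mathbb P(\iota_n(\omega)\le\zeta_N)$ does not tend to zero. Lemma 3 and Proposition 1 produce a stable cavity solution satisfying (3.1). By Propositions 2 and 3, there is none for $\alpha>\alpha_0$.

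For part 1, suppose that the probability in the statement does not tend to zero. On that event write $\omega=w_1\omega_1+w_2\omega_2$ with $\iota(\omega_\gamma)\le\zeta_N$, and put $m_\gamma=\omega_\gamma(\sigma)/\sqrt N$. Since $\omega$ is even, $w_1m_1+w_2m_2=0$. Hence
$$
\sqrt\zeta\le\omega(q^2)^{1/2}=\frac{\|\omega(\sigma\sigma^{\mathsf T})\|}N\le w_1\|m_1\|^2+w_2\|m_2\|^2+o(1)=\|m_1\|\|m_2\|+o(1).
$$
As $\|m_\gamma\|\le1$, both norms are at least $\sqrt\zeta-o(1)$. By Lemma 3, with probability bounded away from zero along a subsequence,
$$\iota(\tilde\omega)\le\zeta_N'\qquad\text{and}\qquad\int\Big(\sum_ss\nu(s)\Big)^2\pi_N(d\nu)\ge\zeta/2 .$$
The stable solution of Proposition 1 is then polarized with positive probability. This contradicts Proposition 2. $\square$

## 4 Parallel processing with binary neurons

In this section $S=\frac12$, so $\iota(\omega)=\omega(q^2)/4$. Write $k_\mu$ for the size of $\xi^\mu$. Let $\chi^\mu=(\xi_i^\mu\sigma_i)_i$ record the agreement of the neurons with that pattern. If the patterns did not interfere, the pressure would be
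$$\mathcal A^0=\log2+\alpha\sum_{k\ge0}e^{-c}\frac{c^k}{k!}\log z_k .$$

**Theorem 2.** *Let $\beta,c>0$, and let $\alpha_c$ be given by (2.2).*

1. ***Independent parallel recall.*** *If $\alpha\le\alpha_c$, then $\mathcal A_N\to\mathcal A^0$ and $\mathbb E\,\omega(q^2)\to0$. For each fixed $n$, the expected total variation distance between the Gibbs law of the non-blank entries of $(\chi^1,\dots,\chi^n)$ and $\bigotimes_{\mu\le n}\mathrm{CW}_{k_\mu}$ tends to zero.*
2. ***Cross-talk and replica symmetry breaking.*** *If $\alpha>\alpha_c$, then $\limsup\mathcal A_N<\mathcal A^0$. The network has infinitely many pure states, and $\mathbb P(\operatorname{Var}_\omega(q^2)\le\zeta_N)\to0$ whenever $\zeta_N\to0$. For every $k\ge2$,*
$$\liminf_N\mathbb E\big[\omega(e^{-b(\xi^1\cdot\sigma)^2/2})\,\big|\,k_1=k\big]>1/z_k . \tag{4.1}$$
3. ***Continuity of the transition.*** *If $\alpha_c\le\alpha\le2\alpha_c$, then $\liminf\mathcal A_N\ge\mathcal A^0-C(\alpha-\alpha_c)^{5/4}$, with $C=C(\beta,c)$.*

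**Remark.** The observable in (4.1) decreases with the absolute Mattis magnetization, and $1/z_k$ is its mean for an isolated pattern. In this sense recall is strictly degraded at every $\alpha>\alpha_c$. Also $\alpha_cc^2>1$, so independent recall survives the appearance of a giant component at $\alpha c^2=1$.

We use two published inequalities.

- **Ding-Song-Sun** [23, Theorem 1.1]. Take a finite ferromagnetic Ising model with arbitrary, possibly infinite, external fields, the field at $j$ being finite. Then $\langle\sigma_o\mid\sigma_j=1\rangle-\langle\sigma_o\mid\sigma_j=-1\rangle\le2\langle\sigma_o\sigma_j\rangle_0$, where the right side is computed in zero field.
- **Marton** [24]. If $\mathbb P$ is a product measure on $K$ coordinates, any $\mathbb P'$ can be coupled to it so that the expected number of differing coordinates is at most $(K\,\mathrm{KL}(\mathbb P'\|\mathbb P)/2)^{1/2}$.

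On $T_r$ with uniform $\nu_0$ and $\nu_j$, let $R_r$ be the mean square of the conditional expectation of $\sigma_o$ given the spins at depth $r$. By the Markov property, $R_r$ decreases to a limit $R_\infty$. The next lemma excludes an earlier discontinuous transition.

**Lemma 6.** *We have $R_\infty\le C(\alpha-\alpha_c)_+$, with $C=C(\beta,c)$.*

*Proof.* In $T_{r+1}$, let $Y_j$ be the depth-$(r+1)$ spins descending from the child $j$ of the root. The variable $y_j=\omega_T(\sigma_j\mid Y_j)$ has a symmetric law and mean square $R_r$. Reveal the $Y_j$ one at a time, starting with the children in patterns of size two.

Given the earlier observations, the system is a ferromagnet in external fields. The conditional mean of $\sigma_o$ given also $\sigma_j$ is affine in $\sigma_j$. Its slope lies in $[0,\theta_{k(j)}]$, by the FKG and Ding-Song-Sun inequalities.

Let $t_j$ be the conditional mean of $\sigma_j$ given the earlier observations. These tilt the law of $Y_j$ by $1+t_jy_j$. Revealing $Y_j$ moves the mean of $\sigma_j$ to $(t_j+y_j)/(1+t_jy_j)$. By the symmetry of $y_j$, the variance of this move is
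$$
(1-t_j^2)^2\,\mathbb E_{y_j}\frac{y_j^2}{1-t_j^2y_j^2}\le(1-t_j^2)R_r .
$$
Adding the martingale increments gives $R_{r+1}\le R_r\,\mathbb E\sum_j\theta_{k(j)}^2(1-t_j^2)$.

Let $p(\alpha)>0$ be the probability that the root has at least two patterns of size two. On that event $t_2=\theta_2^2y_1$. By (3.8),
$$
R_{r+1}\le\frac\alpha{\alpha_c}R_r-p(\alpha)\,\theta_2^6R_r^2 .
$$
Let $r\to\infty$, and note that $p$ is increasing. $\square$

**Lemma 7.** *Let $\xi$ be a new independent pattern of size $k$. Put $U=\omega(\psi(\xi\sigma))$, where $\psi$ acts on the non-blank entries. Averaging over $\xi$ only, we have $\mathbb E[U\mid k]=1$ and*
$$
\mathbb E(U-1)^2\le C\big(\omega(q^2)+N^{-1}\big),\qquad \mathbb E[(U-1)^2\mid k]\ge\theta_k^2\big(\omega(q^2)-N^{-1}\big)\quad(k\ge2).
$$

*Proof.* Given the support of $\xi$, Parseval's identity shows that $U$ has mean $1$ and variance $\sum_{I\ne\emptyset}\hat\psi(I)^2\omega(\prod_{i\in I}\sigma_i)^2$. Only even $|I|$ contribute. We have $|\hat\psi(I)|\le1$, and $\hat\psi(I)=\theta_k$ when $|I|=2$. The average of $\omega(\prod_{i\in I}\sigma_i)^2$ over sets of cardinality $\ell$ is $\omega(q^\ell)+O(\ell^2/N)$. For $\ell=2$ it is at least $\omega(q^2)-1/N$. Since $\mathbb E\,k^22^k$ is bounded, both estimates follow. $\square$

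*Proof of Theorem 2.* Put $L_K=2^{-N}\sum_\sigma\prod_{\mu\le K}\psi(\chi^\mu)$. Then
$$
\mathcal A_N=\mathcal A^0+N^{-1}\mathbb E\log L_K+o(1),\qquad L_{K+1}=L_KU, \tag{4.2}
$$
and $\mathbb E\log L_K\le0$ by Jensen's inequality.

*Step 1: the planted network.* Following the planting method [25, 9], let $\mathbb P^*=L_K\mathbb P$. Under $\mathbb P^*(d\xi)\omega(\sigma)$ the $\chi^\mu$ are independent. Their supports have the original law, and their signs have law $\mathrm{CW}_{k_\mu}$.

Let $\varphi_i$ be the Gibbs mean of $\sigma_i$ given the spins at distance at least $r$ from $i$. Put $\Phi_r=N^{-1}\sum_i\varphi_i^2$. If $i$ and $j$ are more than $2r$ apart, then $\omega(\sigma_i\sigma_j)=\omega(\varphi_i\varphi_j)$. Under both $\mathbb P$ and $\mathbb P^*$ it follows that
$$
\omega(q^2)=N^{-2}\sum_{i,j}\omega(\sigma_i\sigma_j)^2\le\omega(\Phi_r^2)+o(1) \tag{4.3}
$$
in probability.

The number $\varphi_i^2$ depends only on the ball of radius $r$ around $i$ in the pattern system $(\chi^\mu)$. By local convergence, $\Phi_r\to R_r$ in probability under the planted law. Lemma 6 gives $\limsup\mathbb E^*\omega(q^2)\le C(\alpha-\alpha_c)_+^2$. The same bound holds at every smaller load.

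By (4.2), adding a pattern increases $\mathbb E^*\log L_K$ by $\mathbb E[L_KU\log U]\le\mathbb E[L_K(U-1)^2]$. Lemma 7 and dominated convergence over the loads in $(0,\alpha]$ give
$$
0\le\mathrm{KL}(\mathbb P^*\|\mathbb P)=\mathbb E^*\log L_K\le N\big(C(\alpha-\alpha_c)_+^3+o(1)\big).
$$

*Step 2: the pressure.* Let $\alpha\le2\alpha_c$. By Marton's inequality, $\mathbb P$ and $\mathbb P^*$ can be coupled so that the expected fraction of differing patterns is $f\le C(\alpha-\alpha_c)_+^{3/2}+o(1)$. We have $|\log\psi|\le bk^2/2$, and sizes have bounded moments under both laws. Hölder's inequality gives
$$\mathbb E\log L_K\ge\mathbb E^*\log L_K-CKf^{5/6}\ge-CKf^{5/6}.$$
This proves part 3 and the first assertion of part 1.

*Step 3: independent recall.* Let $\alpha\le\alpha_c$. Now $\mathrm{KL}(\mathbb P\|\mathbb P^*)=-\mathbb E\log L_K=o(N)$. By data processing, the law of $(\chi^\mu)$ under $\mathbb P(d\xi)\omega(\sigma)$ has relative entropy $o(N)$ with respect to its planted law. The latter is a product measure, so the two can be coupled with $o(N)$ differing patterns in expectation.

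These patterns cover $o(N)$ sites. Ball sizes have bounded second moments, so only $o(N)$ balls of radius $r$ are affected. Hence $\Phi_r\to R_r$ under the original law too. Then (4.3) and Lemma 6 give $\mathbb E\,\omega(q^2)\to0$.

The same conclusion holds for the network without its first $n$ patterns. Their supports are uniform, independent of that network, and disjoint with high probability. By Lemma 2(2), the spins on them are asymptotically independent and uniform in that network. Restoring the $n$ factors $\psi$ gives $\bigotimes_{\mu\le n}\mathrm{CW}_{k_\mu}$, which completes part 1.

*Step 4: above the threshold.* Let $\alpha>\alpha_c$. Theorem 1 gives infinitely many pure states. The case $n=2$ and Lemma 1 give the assertion on $\operatorname{Var}_\omega(q^2)$. The case $n=1$ gives $\liminf\mathbb E\,\omega(q^2)>0$ at every load above $\alpha_c$.

For $k=2$ we have $U\le2$, so $\log U\le U-1-(U-1)^2/8$. For the other sizes, $\mathbb E[\log U\mid k]\le0$. Lemma 7 yields
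$$\mathbb E\log L_{K+1}-\mathbb E\log L_K\le-C^{-1}\big(\mathbb E\,\omega(q^2)-N^{-1}\big).$$
Summing and applying Fatou's lemma on $(\alpha_c,\alpha)$ gives $\limsup\mathcal A_N<\mathcal A^0$.

Finally, regard $\xi^1$ as the new pattern of Lemma 7. Then $\omega(1/\psi(\chi^1))=1/U$. Since $U\le2^k$,
$$
\mathbb E[1/U\mid k]=1+\mathbb E[(U-1)^2/U\mid k]\ge1+2^{-k}\,\mathbb E[(U-1)^2\mid k].
$$
By Lemma 7 the last term stays bounded away from zero. This is (4.1). $\square$

## 5 Conclusions and outlooks

For binary neurons, the finitely connected multitasking network has one explicit line separating two regimes. Up to and including $\alpha_c$, the patterns are recalled as if each were isolated, as predicted in [3, 4]. Above $\alpha_c$, recall degrades and replica symmetry breaks at once. The replica symmetric solutions with non-zero cavity fields, which have been used for the cross-talk phase, are all unstable. The same instability holds for the BEG and GS networks of [1], and these too have infinitely many pure states at large load.

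We have not determined the sharp threshold for $S\ge1$. There the unpolarized cavity solution depends on the graph through the neural activities, and the activities may freeze on their own. We have also not computed the pressure above $\alpha_c$, or the number of steps of replica symmetry breaking.

## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* With $q_{ll'}$ the overlap of replicas $l$ and $l'$,
$$N^{-2}\sum_{i,j}\operatorname{Cov}(\sigma_i,\sigma_j)^2=\omega(q_{12}^2-2q_{12}q_{13}+q_{12}q_{34}).$$
The same identity holds for $\sigma_i^2$ and $\tilde q$. For $S\le1$, the indicators $\mathbf 1_{\sigma_i=s}$ are affine in $(\sigma_i,\sigma_i^2)$. Hence $\iota\to0$ for any sequence of measures under which both $q$ and $\tilde q$ concentrate.

Pass to a subsequence on which $\omega(q^2)\to q_*^2$. If $q_*=0$ we are done, so let $q_*>0$. Let $v_1,v_2,\dots$ be the coordinates of $\sigma/\sqrt N$ in an eigenbasis of $\omega(\sigma\sigma^{\mathsf T})/N$, ordered by decreasing eigenvalue $\lambda_l$. Then
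$$\omega\Big(\big(q-\textstyle\sum_{l\le n}v_l^{(1)}v_l^{(2)}\big)^2\Big)=\sum_{l>n}\lambda_l^2\le1/n .$$

Along a further subsequence, $(v_l)$ converges in law coordinatewise to a random element of $\ell^2$. Two independent copies of this limit have scalar product $\pm q_*$ almost surely. By continuity, $|\langle x,x'\rangle|=q_*$ for all $x,x'$ in the support of its law, including $x=x'$. Equality in Cauchy-Schwarz forces the support to be $\{x,-x\}$.

Choose $l$ with $x_l\ne0$. Split $\omega$ into two halves by the sign of $v_l$, sharing the set $\{v_l=0\}$ equally. In each half $q\to q_*$ in probability, and $\tilde q$ still concentrates. $\square$

*Proof of Lemma 2.* Let $\Gamma$ be the covariance matrix of $e=(\mathbf 1_{\sigma_i=s})_{i,s}$, so that $\iota^{1/2}=\|\Gamma\|/N$. For every function $f$,
$$\|\operatorname{Cov}(f,e)\|^2\le\|\Gamma\|\operatorname{Var}f . \tag{A.1}$$
In part 1, the covariance matrix of $\omega'$ satisfies $0\preceq\Gamma'\preceq C\Gamma$, which gives the first bound. The second is (A.1) with $f=d\omega'/d\omega$. For part 2, apply (A.1) to the indicators of the configurations of the first $\ell-1$ sites, and use induction. Part 3 follows from the law of total covariance and the triangle inequality. $\square$

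*Proof of Lemma 3.* Fix $t$ and $\zeta\in(0,1)$, and let $N\to\infty$. All errors below are uniform in $\omega$. Discard states of zero weight, and write $\omega^{[t]}=\sum_\gamma w'_\gamma\omega_\gamma^{[t]}$. By Lemma 2(1), $\iota(\omega_\gamma^{[t]})\to0$ and $d(\omega_\gamma^{[t]},\omega_\gamma)\to0$. By Lemma 2(2), in probability,
$$
\log\frac{w'_\gamma}{w'_{\gamma'}}=\log\frac{w_\gamma}{w_{\gamma'}}+\sum_{l\le t}G_l+o(1),\qquad G_l=\log\frac{\langle\nu_{i_l}(\omega_\gamma),e^{\tau_l}\rangle}{\langle\nu_{i_l}(\omega_{\gamma'}),e^{\tau_l}\rangle}.
$$

The $G_l$ are i.i.d. and bounded by $2$. They vanish when $\tau_l$ is constant. When $\tau_l$ equals $1$ only at $s$, $|G_l|$ is at least a constant times the difference of the two marginals at $s$. Hence $\operatorname{Var}G_l\ge d(\omega_\gamma,\omega_{\gamma'})^2/C$.

If this distance is at least $\zeta$, the Berry-Esseen theorem bounds the probability of $\zeta\le w'_\gamma/w'_{\gamma'}\le1/\zeta$ by $C_\zeta/\sqrt t+o(1)$. Outside these events, every pair of states has distance less than $\zeta$ or contains a state of weight less than $\zeta$. By Lemma 2(3), $\iota(\omega^{[t]})^{1/2}\le C_n\zeta+o(1)$. The distance from $\omega^{[t]}$ to the state with the largest $w'_\gamma$ obeys the same bound. Now let $t\to\infty$ and $\zeta\to0$ sufficiently slowly with $N$. $\square$
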